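# DECIDING CONVERGENCE OF DAMPED REWEIGHTED SUM-PRODUCT ON MULTI-LABEL GRIDS IS PSPACE-HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tree-reweighted sum-product has a unique fixed point, and damping is the usual means of reaching it. We study the parallel updates on the square grid, with edge weights 1/2, uniform initial messages and log-domain damping. We show that they can simulate space-bounded Turing machines. For every $\bar\gamma<1$ there are a fixed, very large alphabet and a fixed finite set of potential values for which deciding convergence is PSPACE-hard. The same instances work for all step sizes in $(0,\bar\gamma]$, so no amount of constant damping restores convergence. When the updates do converge, they can need exponentially many iterations. We also give a remedy, valid for every finite alphabet. Suppose that the graph has polynomial growth, the potentials are bounded, and the edge weights are bounded below and sum to at most two at each node. Then switching the potentials on gradually yields geometric convergence, with a warm-up time and a rate that do not depend on the size of the graph.

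**Index terms:** Markov random field; tree-reweighted belief propagation; damping; convergence; computational complexity.

## 1. INTRODUCTION

Reweighted sum-product algorithms [1] approximate the marginals of a Markov random field by passing messages adjusted with edge weights. When the weights come from a mixture of trees, the fixed point is unique and solves a convex program. The basic question is whether the updates find it.

Roosta and Wainwright [2], and with Sastry [3], gave sufficient conditions, extending the contraction arguments known for ordinary sum-product [4, 5]. These conditions restrict the strength of the interactions. Theorem 2 of [2] does not. It treats homogeneous binary models on $d$-regular graphs, with identical messages on all edges, and proves convergence whenever the edge weight satisfies $\rho d\le2$. This suggests that the standard choice for image models, the square grid with $\rho=1/2$, should be well behaved, at least with damping. Globerson and Jaakkola [6] found that step size 1/2 always gave convergence in their Ising experiments, and related this to an argument of Heskes [7] that sufficient damping should succeed. Convergence has been proved for different algorithms [6, 7, 8] and for a special sequential schedule [9].

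We show that for large alphabets the damped parallel updates on this grid can carry out arbitrary space-bounded computations, at every step size up to any given $\bar\gamma<1$. Unless NP = PSPACE, no efficiently verifiable criterion can characterize their convergence. This happens although the fixed point is locally attracting. The mechanism therefore differs from the linear instabilities of ordinary sum-product found by Heskes [10] and, for Gaussian models under every damping, by Watanabe [11]. The closest phenomenon we know is the existence of attracting cycles for Bregman Douglas–Rachford matrix scaling, an iteration with a similar reflection step (Lemley [12], following a counterexample of Ma).

Our second result is that a slow start removes the difficulty on lattices. Introducing potentials gradually is the idea of self-guided belief propagation [13], which was analyzed for attractive binary models with aligned fields. Our guarantee covers every finite alphabet and all bounded potentials, provided that the weights are bounded below and sum to at most two at each node.

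Section 2 fixes notation. Section 3 states and proves the two theorems. Section 4 draws a consequence for random models, and Section 5 lists what remains open.

## 2. BACKGROUND

### 2.1. Graphical models

Let $G=(V,E)$ be a finite graph, and let $N(t)$ denote the neighbors of node $t$. Each node carries a variable with labels $\{0,\dots,q-1\}$, and

$$p(x;\theta)\propto\exp\Big\{\sum_{s\in V}\theta_s(x_s)+\sum_{(s,t)\in E}\theta_{st}(x_s,x_t)\Big\}.$$

All potentials are finite. Grids have free boundary.

### 2.2. Reweighted sum-product message-passing

Fix edge weights $\rho_{st}\in(0,1]$. Let $m_{ts}$ be the log-message from $t$ to $s$, normalized by $m_{ts}(0)=0$. The update of [1] is

$$F_{ts}(m)(x)=\log\frac{\sum_y\exp\{\theta_{st}(x,y)/\rho_{st}+h_{ts}(y)\}}{\sum_y\exp\{\theta_{st}(0,y)/\rho_{st}+h_{ts}(y)\}},\qquad h_{ts}=\theta_t+\sum_{u\in N(t)}\rho_{ut}m_{ut}-m_{st}.\tag{1}$$

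The damped parallel iteration with step size $\gamma\in(0,1]$ is

$$m(k+1)=(1-\gamma)m(k)+\gamma F(m(k)).\tag{2}$$

The pseudomarginals are $\tau_s\propto\exp\{\theta_s+\sum_t\rho_{st}m_{ts}\}$. On the grid with $\rho\equiv1/2$ there is exactly one fixed point $m^*$ (see [1], or Theorem 2 below). We write $\mathrm{Err}(k)$ for the largest total variation distance, over nodes $s$, between $\tau_s$ at iteration $k$ and its value $\tau_s^*$ at $m^*$.

Any initialization $m^0$ can be traded for the uniform one, $m(0)=0$. Replace the potentials by

$$\theta_s+\sum_t\rho_{st}m^0_{ts}\qquad\text{and}\qquad\theta_{st}(x,y)-\rho_{st}\big(m^0_{ts}(x)+m^0_{st}(y)\big).\tag{3}$$

The iterates become $m(k)-m^0$, and the pseudomarginals are unchanged.

## 3. CONVERGENCE ANALYSIS

### 3.1. Statement of main results

A *$(q,\Theta)$-model* is a model on an $n\times n$ grid with $q$ labels, weights $\rho\equiv1/2$ and all potential values in $\Theta$, run from uniform messages.

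**Theorem 1.** *For every $\bar\gamma\in(0,1)$ there is $q_0$ such that, for each $q\ge q_0$, some finite set $\Theta\subset\mathbb Q$ has the following properties.*

*(a) For every language $\mathcal L$ in PSPACE there is a polynomial-time map from strings to $(q,\Theta)$-models with this behavior. If the string is in $\mathcal L$, then (2) converges for every $\gamma\in(0,\bar\gamma]$. Otherwise, for every such $\gamma$, it does not converge and $\mathrm{Err}(k)\ge0.99$ infinitely often.*

*(b) There is $c>0$ such that, for every large $n$, some $(q,\Theta)$-model on the $n\times n$ grid has this behavior. For every $\gamma\in(0,\bar\gamma]$, the iteration converges, but $\mathrm{Err}(k)\ge0.99$ for some $k\ge2^{cn^2}/\gamma$.*

**Theorem 2.** *Suppose that every ball of radius $R$ in $G$ has at most $a_0(1+R)^p$ nodes. Suppose also that all potentials are bounded in absolute value by $B$, that $\rho_{st}\ge\rho_0>0$, and that $\sum_{u\in N(t)}\rho_{ut}\le2$ for every $t$. Then $F$ has a unique fixed point $m^*$. Moreover, there are positive constants $N,T,C,c$, depending only on $(a_0,p,B,\rho_0,q)$, such that the following holds for every $\gamma\in(0,1]$.*

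*Start from uniform messages. For $i=1,\dots,N$ in turn, run $\lceil T/\gamma\rceil$ iterations of (2) with potentials $(i/N)\theta$. After $k$ further iterations with potentials $\theta$, the messages are within $Ce^{-c\gamma k}$ of $m^*$ in $\ell_\infty$.*

Theorem 2 applies to the models of Theorem 1. With the warm-up, they reach accuracy $\delta$ in $O(\gamma^{-1}\log(1/\delta))$ iterations, whatever their size.

### 3.2. Proof of Theorem 1

We use improbable labels as circuit elements. One label can drive another with negligible reaction, provided that the second is much less probable. Such links cannot form a loop, because probability falls along each of them. We recover the lost probability with a tree of labels that amplifies transients exponentially. It does not amplify constant inputs, which is why the construction is compatible with a unique fixed point.

**Conventions.** We choose a large parameter $L$, the 24th power of an odd integer, then a small $\varepsilon$, and finally a large integer $\beta$. Constants $c,C$ do not depend on $L$, and $o(1)$ refers to $L\to\infty$. Constants in $O(\varepsilon)$ may depend on $L$. All estimates are uniform in $n$ and in $\gamma\le\bar\gamma$.

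*Time* means $t=\gamma k$, and the *mass* of a sequence $v$ is $\int v=\gamma\sum_kv(k)$. We write $m=Sv$ for the filter $m(k+1)=(1-\gamma)m(k)+\gamma v(k)$. Its transfer function is $\zeta=1/\lambda$, where $\lambda=(z-1+\gamma)/\gamma$. The kernel of $S^j$ at lag $k\ge1$ is

$$\gamma\,\mathbb P\{\mathrm{Bin}(k-1,\gamma)=j-1\}.\tag{4}$$

**Step 1: networks of labels.** A *network* consists of *sites* placed at grid nodes, possibly many at one node. A site $x$ has four *ports* $e$, one for each direction. Each port has a state $m_e(x)$ and a *floor* $\phi_e(x)\le0$. Put

$$b(x)=\tfrac12\sum_em_e(x),\qquad\sigma_e(x)=b(x)-m_e(x).$$

We call $\sigma_e(x)$ the *output* of the port.

A *link* joins facing ports $(y,e')$ and $(x,e)$ at adjacent nodes, and two sites share at most one link.

- A *one-way link* from $y$ to $x$ with bias $a$ offers the value $a+\sigma_{e'}(y)$ to $(x,e)$.
- A *two-way link* offers each of its two ports the output of the other.

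A port receives at most one offer, but it may be the source of many one-way links. Its *target* is the larger of its floor and its offer. A port without an offer has floor and target zero. A port with an offer is either *rectifying*, with floor zero, or *linear*, with a floor at least 1 below every offer it will receive. The *noisy dynamics* are

$$m_e(x)=S(\text{target}+\xi),\qquad|\xi|\le\varepsilon,$$

where the errors $\xi$ are otherwise arbitrary.

Suppose that we have numbers $\Lambda,M\ge1$ and *levels* $\ell(x)\le0$ that agree across two-way links. Consider states in which

$$\ell(y)-\ell(x)\ge a+\sigma_e(x)-\phi_{e'}(y)+1\quad\text{for every one-way link }(y,e')\to(x,e),\tag{5}$$

$$\phi_e(x)+\sigma_e(x)\le\Lambda-1\quad\text{and}\quad|\sigma_e(x)|,|\phi_e(x)|\le M\quad\text{for every port}.\tag{6}$$

**Lemma 3.** *Suppose that each node hosts at most $q-1$ sites, and that boundary nodes host none. There is a $q$-label model with $\rho\equiv1/2$ for which, under (5) and (6), $\beta^{-1}F(\beta m)$ is within $\beta^{-1}\log q$ of the vector of targets. If also every offer differs from the floor of its port by at least $1/4$, the Jacobians of the two maps differ by $O(qe^{-\beta/4})$ in $\ell_\infty$ operator norm.*

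*Proof.* Add unlinked sites of level zero until each node has $q-1$ sites, and treat missing ports at the boundary as zero. Identify the sites with the nonzero labels. Set $\theta_s(0)=0$, $\theta_s(x)=\beta(\ell(x)-\Lambda)$ and $\theta_{st}=\beta\psi/2$, where

$$\psi(0,0)=0,\qquad\psi(x,0)=\phi_e(x),\qquad\psi(0,y)=\phi_{e'}(y).$$

For a link from $y$ to $x$ put $\psi(x,y)=\Lambda+a-\ell(y)$, with $a=0$ if the link is two-way. For unlinked sites put $\psi(x,y)=-3M$.

Divide the exponents in (1) by $\beta$. In the denominator, label 0 gives exponent 0, and every other exponent is at most $-1$ by (6). In the numerator for $x$, label 0 gives the floor, and a link into $x$ gives its offer. A one-way link out of $x$ gives at most the floor minus 1, by (5). The same bound holds for an unlinked site, by (6). Both claims follow by comparing each sum with its largest term. ∎

**Step 2: units and gates.** Call a node *even* if its coordinates have even sum. A *unit* is a group of sites with a last site at an even node. The east port of the last site has floor zero and output $Sv+O(\varepsilon)$. We call $v$ the *signal* of the unit. Put $r=64$ and $K=S^r$.

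**Lemma 4.** *Let $v_j$ be signals of units at distance 0 or 2 from a given even node. Let $c_j$ be integers with $\sum|c_j|\le8$, and let $a$ be real. Using a bounded acyclic set of one-way links, one can build a unit at that node with signal*

$$v=\Big(a+K\sum_jc_jv_j+O(\varepsilon)\Big)_+,$$

*or with the same signal without the positive part.*

*Proof.* Consider the walks of length 64 from source $j$ to the given node that consist of the following pieces:

1. a step east;
2. thirteen closed walks of length four, with 36 choices for each;
3. one of the closed walks ↑↑→↓←↓ and ↑↑↑↓↓↓;
4. four fixed steps that give the required total displacement;
5. a step east.

The *sign* of a walk is $-1$ raised to its number of immediate reversals. Changing the choice in item 3 changes the sign. Hence there are $36^{13}>8\cdot2^{64}$ walks of each sign. For each $j$ select $2^r|c_j|$ walks with the sign of $c_j$, using disjoint selections.

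Create a site for each proper suffix of a selected walk, at the node where that suffix begins. Join the sites by one-way links along the walks. Each port receives at most one offer. Make all links unbiased with linear receiving ports, except for the final link. That link has bias $2a$, and its receiving port is rectifying or linear as required.

An intermediate site passes on each input filtered by $S$ and multiplied by $1/2$, or by $-1/2$ at a reversal. The final offer is therefore $2a+2K\sum c_jv_j+O(\varepsilon)$. Take $v$ to be half the final target. ∎

Put $D=L^{1/8}$, and call a value *high* if it is within $L^{-10}$ of 1. For an affine combination $X$ of signals, two units give the *comparator*

$$[\![X]\!]=\Big(1-4K\big(\tfrac12-KX\big)_+\Big)_+,$$

where we suppress the $O(\varepsilon)$ terms inside the brackets. It always lies in $[0,1+O(\varepsilon)]$.

Suppose that $|X|\le L^C$ at all times. By (4), the kernel of $K$ has total weight at most $e^{-cD}$ beyond time $D/2$. So $[\![X]\!]$ is high if $X\ge3/4$ throughout the preceding time $D$. It is exactly zero if $X\le1/8$ throughout that time. Thus $[\![v+v'-1]\!]$, $[\![v+v']\!]$ and $[\![v-v']\!]$ are AND, OR and AND-NOT gates.

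For $L^{1/6}\le A\le L^3$, a chain of linear units $y_{j+1}=K(v+y_j)$ gives the *integrator*

$$I_Av=\sum_{j=1}^{\lceil A/r\rceil}K^jv.$$

Its kernel $\kappa$ satisfies $0\le\kappa\le\gamma$ and

$$|\kappa(k)-\gamma/r|\le C\gamma e^{-c\gamma k}\ \ (\gamma k\le A/2),\qquad\kappa(k)\le C\gamma e^{-c\gamma k}\ \ (\gamma k\ge2A).\tag{7}$$

To see this, sum (4) and use Chernoff bounds for the truncation. The binomial variable equidistributes modulo $r$ because $|1-\gamma+\gamma\omega|\le e^{-c\gamma}$ for every $r$th root of unity $\omega\ne1$.

Define $\mathrm{Hold}_A(v)=[\![I_Av]\!]$, for $v$ with values in $[0,2]$. By (7), it is high at time $t$ if $v$ has mass at least $2r$ in $[t-A/2,t-2D]$. It is zero at time $t$ if $v$ vanishes on $[t-3A,t]$.

A *pulse* is a signal with values in $[0,2]$ that vanishes outside an interval of length $L^{1/4}$ and is high on an interval of length $D$.

**Step 3: funnels.** Let $h\in\{L,L^2\}$. Consider the tree of non-reversing walks of length at most $h$ from a grid node. In an *open funnel* one first direction is excluded, so that the root has a free port. In a *closed funnel* none is excluded. Put a site at the endpoint of each walk. Join parents to children by two-way links with linear ports.

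The *input port* of a leaf is the one opposite its parent. By pigeonhole, a fraction $f\ge1/(4(2h+1)^2)$ of the leaves share both their position and the direction of their input port. Rotate and translate the tree so that these ports face the east port of a given unit, with signal $v$. Link the unit to all of them by unbiased one-way links, and make these input ports linear.

**Lemma 5.** *A funnel is exponentially stable, and noise changes its states by $O(\varepsilon)$. Without noise it has the following properties.*

*(a) At the root, $b=\eta*v$, where $|\eta(k)|\le C\gamma3^he^{-c\gamma k}$.*

*(b) At every port of a leaf other than its parent port, $|\sigma|\le Ch^3\|v\|_\infty$.*

*(c) If $v$ is a pulse in $[0,L^{1/4}]$, then on some interval of length at most 1 in $[0,Ch]$, the positive part of $b$ at the root has mass at least $\exp\{(1-o(1))h/\sqrt L\}$.*

*Proof.* At each site the map $(m_e)\mapsto(\sigma_e)$ is orthogonal. Consider a solution proportional to $z^k$, with offers $u$ at the input ports. Along a tree link, $\lambda$ times the state of a port equals the output of its partner. Summing over sites gives

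$$\sum_{\text{non-tree ports}}|\sigma|^2=|\lambda|^{-2}\sum|u|^2+(1-|\lambda|^2)\sum_{\text{tree ports}}|m|^2.\tag{8}$$

*Stability.* Let $u=0$ and $|\lambda|\ge1$. By (8), the non-tree outputs vanish, so all states of the leaves vanish. At the parent of a leaf, both the state and the output of the port facing that leaf are then zero. Hence $b=0$ at the parent, and all its states vanish. Induction up the tree gives $m=0$.

The undamped linear map therefore has spectral radius below 1, and contracts some norm by a factor $\kappa_0<1$. The damped map contracts that norm by $1-\gamma(1-\kappa_0)$. This gives stability and the noise bound, uniformly in $\gamma$.

*Part (b).* Fix a leaf $x$. For $0\le j\le h$, let $T_j$ be the set of leaves below the ancestor of $x$ at distance $j$. The dynamics are invariant under automorphisms of the rooted tree. So the response at $x$ is unchanged if we average the indicator of the driven leaves over the stabilizer of $x$. The average is a combination of the indicators of the sets $T_j$, with coefficients in $[-1,1]$.

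When exactly $T_j$ is driven, all its leaves respond alike. Since $|z|=1$ implies $|\lambda|\ge1$, equation (8) bounds the transfer function to the output of the input port of $x$ by 1 on the unit circle. By symmetry, this transfer function has a stable realization with $O(h^2)$ states.

We now use the theorem of Boyd and Doyle [14]. For a stable scalar discrete-time system with $N$ states, the $\ell_1$ norm of the impulse response is at most $2N+1$ times the maximum modulus of the transfer function on the unit circle. Summing over $j$ proves (b) for the input port. The outputs of the other two ports exceed that of the input port by the state of the input port, which is at most $\|v\|_\infty$ in absolute value.

*The transfer function.* By symmetry, the response at the root is $f$ times its response when all leaves are driven. In that case, let $p_j$ be the upward output at depth $j$, and let $\Gamma_jp_j$ be the state of the upward port. For an open root, the upward port is the free one, and $\Gamma_0=0$. For a closed root we designate any port as upward, and $\Gamma_0=1$.

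Each downward port at depth $j<h$ has state $\zeta p_{j+1}$. Hence

$$2p_j=3\zeta p_{j+1}-\Gamma_jp_j,\qquad2\Gamma_{j+1}p_{j+1}=\zeta(\zeta p_{j+1}+\Gamma_jp_j),\qquad2p_h=\zeta^2v-\Gamma_hp_h.$$

At the root $b=(1+\Gamma_0)p_0$. So the transfer function from $v$ to $b$ is $fH$, where

$$H=\frac{(1+\Gamma_0)\zeta^2}{2+\Gamma_h}\prod_{j<h}\frac{3\zeta}{2+\Gamma_j},\qquad\Gamma_{j+1}=\zeta^2\,\frac{1+2\Gamma_j}{2+\Gamma_j}.\tag{9}$$

If $|\zeta|\le1$, the recursion preserves the unit disc. If $|\zeta-1|\le1/10$, it preserves the disc $|\Gamma-1|\le1$ and has derivative at most $0.91$ there. In both cases $|H|\le2\cdot3^h|\zeta|^2$.

*Part (a).* We have

$$|z|^2=1-\gamma+\gamma|\lambda|^2-\gamma(1-\gamma)|\lambda-1|^2.$$

Therefore $|z|^2\ge1-\gamma(1-\bar\gamma)/400$ forces $|\lambda|\ge1$ or $|\lambda-1|\le1/20$. The bound on $H$ thus holds throughout this region. On its boundary circle, the mean of $|\zeta|^2$ is $\gamma^2/(|z|^2-(1-\gamma)^2)\le2\gamma$. Cauchy's formula gives (a).

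*Part (c).* For $\zeta$ near 1, the numbers $\Gamma_j$ converge geometrically to a limit $\Gamma_\infty(\zeta)$. So $|H|$ is within constant factors of $|g|^h$, where $g=3\zeta/(2+\Gamma_\infty)$. The fixed point equation in (9) becomes

$$g+3/g=2(\zeta+1/\zeta),\qquad g(1)=1.$$

It follows that $g=1-(\zeta-1)^2+O(|\zeta-1|^3)$.

Take $z=e^{i\gamma\omega}$ with $\omega=L^{-1/4}$. Then $\zeta=1-i\omega+O(\omega^2)$, and $|g|=1+\omega^2+O(\omega^3)$. The Fourier transform of the pulse at this frequency has modulus at least $\cos(1/2)\int v\ge1$. Hence

$$\int|b|\ge\exp\{(1-o(1))h/\sqrt L\}.$$

Also $\int b=fH(1)\int v\ge0$, so the positive part of $b$ carries at least half of this mass. By (a), the mass after time $Ch$ is $o(1)$. Dividing $[0,Ch]$ into unit intervals proves (c). ∎

**Step 4: relays.** A relay turns the response of a funnel back into a pulse. Put $T=L^2$ and $Q=\lceil e^{\sqrt L/2}\rceil$.

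Feed the input signal into an open funnel of depth $L$. Link the free port of its root, with bias $-Q$, to a rectifying port of a new site $x_1$. Link that same port of $x_1$, with bias 1, to a rectifying port of a new site $x_2$ at the node of the root. Both links are one-way. Up to $O(\varepsilon)$, the state of the port of $x_1$ and the target of the port of $x_2$ are

$$\mu=S(b-Q)_+,\qquad\nu=(1-\mu/2)_+.$$

Since $L$ is odd, $x_2$ is at an even node. Its east output is $\pm S\nu/2+O(\varepsilon)$, so it serves as a unit with signal $\pm\nu/2$.

Form $\mathrm{Hold}_{10T}([\![1-\nu]\!])$. Carry it back to the node of the input unit through a chain of $O(L)$ comparators, and call the result $w$. With $R=I_{100T}w$, the output of the relay is

$$\Big[\!\!\Big[\,w+[\![R-2T/r]\!]+[\![2T/r+L^{1/6}-R]\!]-2\,\Big]\!\!\Big].\tag{10}$$

**Lemma 6.** *Let the input of a relay take values in $[0,2]$.*

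*(a) If the input vanishes on $[t-40T,t]$, then $w$ and the output vanish at time $t$.*

*(b) Suppose that on $[-300T,300T]$ the input is one pulse, contained in $[0,L^{1/4}]$. Then on $[0,300T]$ the output vanishes outside an interval of length $(r+o(1))L^{1/6}$, located at time $(2+o(1))T$. It is high on this interval except within $O(D)$ of the ends.*

*Proof.* By Lemma 5(a), we always have $|b|,|\mu|\le C3^L$. Within time $O(L)$ after the input stops, both are $o(1)$, and $[\![1-\nu]\!]$ vanishes. The hold and the chain add at most $30T+O(LD)$ before $w$ vanishes. The output (10) vanishes at most $D$ later. This proves (a).

For (b), input before time $-300T$ changes $b$ by $o(1)$. By Lemma 5(c), $\mu$ exceeds $e^{0.7\sqrt L}$ at some time $O(L)$. It decays no faster than $(1-\gamma)^k\ge e^{-C\gamma k}$, so $\nu=0$ on an interval of length $c\sqrt L$. Consequently $w$ is high on $[o(T),4T]$.

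By (a), $w$ vanishes on $[-260T,0)$ and on $[41T,300T]$. So (7) gives

$$R(t)=\frac1r\int_0^tw+O(1)\qquad(-2D\le t\le50T).$$

The integral is nondecreasing, and its slope on $[T,4T]$ is within $L^{-10}$ of 1. It reaches $2T$ at a time $t_*=(2+o(1))T$. Up to time $50T$, the first inner comparator in (10) therefore switches on once, at $t_*+O(D)$. The second switches off once, at $t_*+rL^{1/6}+O(D)$. After time $41T$ the output vanishes by (a). ∎

In particular, the output in (b) is a pulse. It remains a pulse after passing through any bounded number of open gates.

**Step 5: the machine.** We store bits as circulating pulses, an idea that goes back to McCulloch and Pitts [15].

A *bit* is a ring of 200 relays. If $y$ is the output of the last relay, the first receives $[\![\,[\![y-\mathit{clear}]\!]+\mathit{set}\,]\!]$. Define $\mathit{read}=\mathrm{Hold}_{L^3}(y)$. There are three instructions, each activated by a pulse $v$.

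- *Clear.* Send $\mathrm{Hold}_{L^3}(v)$ to $\mathit{clear}$. It is high for time at least $L^3/3$. By Lemma 6(a), this empties the ring in time $O(T)$, whatever the ring contained. Both $\mathit{clear}$ and $\mathit{read}$ vanish within time $O(L^3)$.
- *Set.* Send $v$ to $\mathit{set}$. We apply this only to an empty ring. By Lemma 6(b), one pulse then circulates with period $(400+o(1))T$, and $\mathit{read}$ becomes and stays high.
- *Test.* Form $[\![v+\mathit{read}-1]\!]$ and $[\![v-\mathit{read}]\!]$. Exactly one of them carries the pulse on, and the other is zero.

Separate consecutive instructions by a *delay line* of $L^2$ relays, and merge paths by OR gates. A single control pulse then visits the instructions at intervals of $(2+o(1))L^4$. Each instruction finishes before the next begins, and the spacing required by Lemma 6(b) always holds. Attach a closed funnel of depth $L^2$ to the end of every delay line. These funnels will make the activity visible in the pseudomarginals.

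Fix a Turing machine with a binary tape that decides a PSPACE-complete language. By encoding and padding the input, we may assume that it stays within the cells initially given. For part (b), include a binary counter as a second subroutine.

Lay the tape along a path of even nodes at spacing 2, away from the boundary of the grid. Give each cell one bit. Also give it, for each state of the machine, a short instruction sequence. The sequence tests the bit, clears it, sets it if required, and passes the control pulse to the appropriate state at a neighboring cell. An initial sweep writes the input. On acceptance, a final sweep clears every bit and the control pulse ends. On rejection, the pulse enters an endless loop.

There are finitely many types of cell. Each has a bounded number of sites, within distance $O(L^2)$ of its node. So the number of sites per node is bounded independently of the input, and this determines $q_0$.

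Without noise the network has a *rest state*, in which all relay outputs and all funnel states are zero. Extend the dynamics to negative times by this state. To launch the control pulse, add a unit with no inputs, and start its last site with west state $4r$ instead of zero. This amounts to a signal of mass $2r$ at iteration $-1$. By (7), applying $\mathrm{Hold}_{L^{1/6}}$ to it gives a pulse. This initial state does not depend on $\gamma$.

We have shown that every trajectory of the noisy dynamics simulates the machine, for every $\gamma\le\bar\gamma$.

**Step 6: levels.** It remains to satisfy (5) and (6). The following bounds hold on every noisy trajectory, regardless of the computation.

Comparator signals and the targets $\nu$ lie in $[0,2]$. Hence all states and outputs within units are bounded by $L^C$. By Lemma 5(b), so are the outputs at the non-tree ports of leaves. At open roots and at the sites $x_1$, outputs are bounded by $C3^L$. All remaining states are bounded in terms of $L$.

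We can therefore give the linear ports of one-way links floors of size at most $L^C$, and give the ports of two-way links sufficiently negative floors. Then (6) holds with $\Lambda=4^L$ and a suitable $M$.

Contract each funnel to a point, and delete the links from open roots to their sites $x_1$. Every directed cycle passes through a relay, so the remaining graph is acyclic. Its paths have length at most $L^C$. On each remaining link, the right side of (5) is at most $B_0-1$, for an integer $B_0\le L^C$. Set

$$\ell(x)=-B_0\cdot(\text{length of the longest path ending at }x).$$

Then (5) holds on all remaining links.

On a deleted link, the output at $x_1$ is $-\mu/2+O(\varepsilon)$. So the right side of (5) is at most $2-Q$, whereas the left side is at least $-L^{2C}$. Since $Q\ge e^{\sqrt L/2}$, the inequality holds for large $L$. This is where the amplification of the funnel pays for all the one-way links. We may take (5) and (6) to hold with slack 1.

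Choose $\beta\ge2\varepsilon^{-1}\log q$. By Lemma 3 and induction on $k$, the iterates of (2), divided by $\beta$, form a trajectory of the noisy dynamics. Apply (3) to make the initial messages uniform. All potentials can be chosen rational, and they come from a finite set $\Theta$ that does not depend on the input.

**Step 7: convergence and error.** At rest, every offer differs from the floor of its port by at least $1/2$. On a small $\ell_\infty$ ball $U$ around the rest state, the target map is therefore affine, with some linear part $J_0$.

In $U$, the offers to the sites $x_1$ are below their floors. So $J_0$ is triangular apart from the stable funnel blocks. Each coordinate depends on a subnetwork of bounded size, and there are finitely many types of subnetwork. Hence $\|J_0^k\|_\infty\le C_1\kappa_1^k$, with $C_1$ and $\kappa_1<1$ independent of $n$.

Fix $\kappa_2\in(\kappa_1,1)$. The norm $\sum_k\kappa_2^{-k}\|J_0^k\,\cdot\|_\infty$ is equivalent to $\ell_\infty$ uniformly in $n$, and $J_0$ contracts it by $\kappa_2$. By Lemma 3, for large $\beta$ the map $\beta^{-1}F(\beta\,\cdot)$ is also a contraction on $U$. It moves the rest state by at most $\varepsilon$. It therefore has a fixed point within $O(\varepsilon)$ of rest, which must be $m^*/\beta$. For every $\gamma$, this point attracts a ball whose radius does not depend on $\varepsilon$ or $n$.

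If the machine accepts, all relay inputs eventually vanish forever. Cutting the network at these inputs leaves an acyclic cascade of stable filters, funnels and rectifiers, of bounded depth. So the state comes within $O(\varepsilon)$ of rest, and then converges to $m^*/\beta$.

The pseudomarginals satisfy

$$\tau_s(x)/\tau_s(0)=\exp\{\beta(\ell(x)-\Lambda+b(x))\}.$$

At the fixed point, this gives $\tau_s^*(0)\ge1-qe^{-\beta}$ at every node. Each time the control pulse leaves a delay line, Lemma 5(a) and (c) show that $b$ reaches $\exp\{(1-o(1))L^{3/2}\}$ at the root of the attached closed funnel. This exceeds $\Lambda-\ell+1$. At that moment $\tau_s(0)\le e^{-\beta}$ at the node of the root, so $\mathrm{Err}\ge0.99$ for large $\beta$.

If the machine rejects, this happens infinitely often. The messages then cannot converge, since their limit would be $m^*$. This proves (a).

For (b), wind a tape of $cn^2$ cells through the grid, run the binary counter until it overflows, and accept. ∎

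### 3.3. Proof of Theorem 2

Here constants depend only on $(a_0,p,B,\rho_0,q)$. Let $F_a$ be the update for potentials $a\theta$, where $a\in[0,1]$. By (1), $\|F_a\|_\infty\le2B/\rho_0$. The first and second derivatives of $F_a(m)$ in $(a,m)$ are uniformly bounded in $\ell_\infty$ operator norms.

The following lemma combines variances under the beliefs, as used for local stability in [16], with exponential spatial weights in the manner of Combes and Thomas [17].

**Lemma 7.** *At every fixed point of $F_a$, the Jacobian $J$ contracts some norm by a constant factor less than 1. This norm is within constant factors of $\ell_\infty$.*

*Proof.* At a fixed point, the distribution

$$\tau_{st}(x,y)\propto\exp\{a\theta_{st}(x,y)/\rho_{st}+h_{st}(x)+h_{ts}(y)\}$$

has marginals $\tau_s$ and $\tau_t$. Its entries are at least a constant $c_0\in(0,1)$. So it is a mixture of $\tau_s\otimes\tau_t$, with weight $c_0$, and another coupling of the same marginals. With $\alpha=1-c_0$, this gives

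$$\mathrm{Var}_{\tau_s}\,\mathbb E[f(X_t)\mid X_s]\le\alpha^2\,\mathrm{Var}_{\tau_t}f\qquad\text{for every }f.\tag{11}$$

For a perturbation $\delta$, put

$$\bar\delta_t=\sum_u\rho_{ut}\delta_{ut},\qquad e_t(\delta)=\sum_u\rho_{ut}\mathrm{Var}_{\tau_t}\delta_{ut}.$$

Up to an additive constant, $(J\delta)_{ts}=\mathbb E[(\bar\delta_t-\delta_{st})(X_t)\mid X_s]$. Expanding the variances gives

$$\sum_s\rho_{st}\mathrm{Var}_{\tau_t}(\bar\delta_t-\delta_{st})=e_t(\delta)-\Big(2-\sum_s\rho_{st}\Big)\mathrm{Var}_{\tau_t}\bar\delta_t\le e_t(\delta).\tag{12}$$

For each node $v$ define $\|\delta\|_v^2=\sum_t\alpha^{\mathrm{dist}(v,t)}e_t(\delta)$. The weights of adjacent nodes differ by a factor of at most $1/\alpha$. So (11) and (12) give $\|J\delta\|_v^2\le\alpha\|\delta\|_v^2$.

Take the norm $\max_v\|\delta\|_v$. It is at most $C\|\delta\|_\infty$ by polynomial growth. It is at least $c\|\delta\|_\infty$ because $\delta_{ut}(0)=0$, $\tau_t\ge c_0$ and $\rho_{ut}\ge\rho_0$. ∎

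By Lemma 7, $\|(I-J)^{-1}\|_\infty\le C$ at every fixed point. The set $\{(a,m):F_a(m)=m\}$ is compact, so by the implicit function theorem it is a covering of $[0,1]$. Since $F_0\equiv0$, the covering has one sheet. Thus each $F_a$ has a unique fixed point $m^*(a)$. Moreover $m^*(0)=0$, and $m^*(a)$ is $C$-Lipschitz in $\ell_\infty$.

Lemma 7 and the bound on second derivatives give a ball of constant radius around $m^*(a)$, in the norm of the lemma, on which $F_a$ contracts by a constant $\kappa<1$. The damped map contracts there by $1-\gamma(1-\kappa)$. Hence there is a constant $\delta_0>0$ such that, for the iteration with potentials $a\theta$,

$$\|m(0)-m^*(a)\|_\infty\le\delta_0\quad\Longrightarrow\quad\|m(k)-m^*(a)\|_\infty\le C\delta_0e^{-c\gamma k}.\tag{13}$$

Choose $N$ so that consecutive points $m^*(i/N)$ are within $\delta_0/2$ of each other. Choose $T$ so that $Ce^{-cT}\le1/2$. By induction, stage $i$ starts within $\delta_0$ of $m^*(i/N)$ and ends within $\delta_0/2$ of it. A last application of (13) completes the proof. ∎

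## 4. RANDOM INSTANCES

We report no simulations, since the constants in Theorem 1 are far too large. The construction does, however, tolerate perturbation. This determines the behavior of sufficiently large random models.

**Corollary 8.** *Fix $\bar\gamma<1$ and $q\ge q_0(\bar\gamma)$. On the $n\times n$ grid with $\rho\equiv1/2$, draw all potential values independently from a fixed distribution with full support on $\mathbb R$. There is $c>0$ such that, for large $n$, the following holds with probability at least $1-e^{-cn^2}$. Started from uniform messages, (2) fails to converge for every $\gamma\in(0,\bar\gamma]$.*

*Proof.* Fix one rejecting instance from Theorem 1. Call a square patch of the same size *bad* if its potentials are within $\delta$ of that instance, and the potentials on the edges leaving it are within $\delta$ of zero.

Messages entering a bad patch are $O(\delta)$, whatever happens outside. Each update inside the patch therefore changes by $O(\delta)$. For small $\delta$, this fits within the half of $\varepsilon$ left unused in Step 6. So the patch follows the noisy dynamics, and its control pulse circulates forever. The last port of a relay on the loop is then near 0 and near 2 infinitely often, so the messages do not converge.

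The grid contains a number of well-separated patches proportional to $n^2$. They are bad independently, each with the same positive probability. ∎

## 5. CONCLUSION

On the square grid with weights 1/2, the reweighted free energy is convex and its fixed point is locally attracting. For a sufficiently large fixed alphabet, it is nevertheless PSPACE-hard to decide whether the damped parallel updates reach that point from uniform messages. On the same models, a warm-up whose length does not depend on the grid size guarantees geometric convergence.

Theorem 1 concerns constant log-domain step sizes bounded away from 1, so it does not cover the undamped iteration. It also says nothing about small alphabets or structured interactions such as Potts potentials. The least alphabet size for which damping can fail on the grid remains open. So does the question of whether the warm-up in Theorem 2 can be made polynomial in the strength of the potentials.
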